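# Sharp Exponential Bounds for Posterior Contraction in the Sparse Normal Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Pas, Salomond and Schmidt-Hieber gave conditions under which a scale mixture of normals yields posterior contraction at the minimax rate around vectors with at most $p=o(n)$ nonzero entries. We determine how far this conclusion can be strengthened. Consider bounds stating that, for large $n$ and all $t\ge0$, the expected posterior mass at squared distance more than $Ap\log(n/p)+Bt$ from the truth is at most $e^{-t}$. We find an explicit function $A^*$ such that no prior on $\mathbb R^n$ satisfies this bound if $B\le4$ or $A<A^*(B)$. If $B>4$ and $A>A^*(B)$, the bound holds for a prior that meets their conditions, and for a hierarchical version that does not use $p$. For $B\ge2+2\sqrt2$ the boundary is the hyperbola $(A-2)(B-2)=8$. It continues with infinitely many further arcs as $B\downarrow4$. The horseshoe and the other examples of those authors, tuned by a power of $p/n$, stay strictly away from the boundary. For priors with independent coordinates and $p\to\infty$, we also find the best exponent for the mass outside a single ball.

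## 1 Introduction

Suppose that we observe
$$X_i=\theta_{0,i}+Z_i,\qquad i=1,\dots,n,$$
with independent standard normal errors, and that at most $p=p_n=o(n)$ entries of $\theta_0$ differ from zero. The minimax risk under squared Euclidean loss is $(2+o(1))p\log(n/p)$ [4]. Posterior contraction at this rate is known for spike-and-slab priors [3] and for the horseshoe [2, 14].

Van der Pas, Salomond and Schmidt-Hieber [15] treated many continuous priors at once. They gave three conditions on the mixing density of a scale mixture of normals under which
$$\sup_{\theta_0\in\ell_0[p]}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>M_n\,p\log(n/p)\mid X\big)\to0\tag{1}$$
for every $M_n\to\infty$.

Statement (1) can be improved by shrinking the radius or by quantifying the decay. For the radius, Song [12] showed that suitable priors with polynomial tails allow any constant larger than 2 in place of $M_n$. For posterior means, the exact constant and higher-order terms are studied in [5, 6].

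For the decay, exponential bounds are available for priors and empirical Bayes posteriors of model selection type [3, 1]. The closest lower bound is that of Hoffmann, Rousseau and Schmidt-Hieber [8], who showed in general models that the posterior mass outside a ball cannot vanish arbitrarily fast. Their bounds, like the minimax quantile bounds for estimators in [10], are sharp up to constant factors.

The two improvements compete. A prior that detects signals close to the minimax threshold also places mass far from zero on some of the zero coordinates. We find the exact trade-off. The lower bound covers every prior on $\mathbb R^n$, including dependent and asymmetric priors chosen with knowledge of $p$. The matching priors belong to the class of [15], so nothing is lost by working within that class. They differ from its known examples, however: they spread their mass over several scales, with a different power of $p/n$ at each scale. The number of scales grows without bound as the required decay approaches its limit.

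Section 2 contains the construction and the main theorems. Section 3 treats the examples of [15], and Section 4 compares the constants numerically. Section 5 is a discussion, and the proofs are in Appendix A.

*Notation.* The set $\ell_0[p]$ consists of the vectors in $\mathbb R^n$ with at most $p$ nonzero entries, where $p\ge1$ is an integer. We write $L=\log(n/p)$, $\|\cdot\|$ for the Euclidean norm and $\phi$ for the standard normal density. A prior is a Borel probability measure on $\mathbb R^n$, which may depend on $n$ and $p$ but not on the data.

## 2 Main results

Let $A,B>0$. A sequence of priors *attains* $(A,B)$ if, for all sufficiently large $n$,
$$\sup_{\theta_0\in\ell_0[p]}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>ApL+Bt\mid X\big)\le e^{-t}\qquad\text{for all }t\ge0.\tag{2}$$

The attainable pairs are described by a recursion. For $0<s<1/2$, set
$$r_0=1,\qquad r_{j+1}=\frac{r_j}{1-sr_j}-1,\tag{3}$$
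and stop at the first index $k=k(s)$ with $r_k\le1/(1+s)$. Lemma A.1 shows that $k$ is finite and that $1=r_0>r_1>\dots>r_k>0$. Define
$$\Psi(s)=k-1+(1+s)r_k,\qquad A^*(B)=B\,\Psi(2/B)\quad(B>4).$$
The function $\Psi$ is continuous. For $s\le\sqrt2-1$ we have $k=1$ and $\Psi(s)=s(1+s)/(1-s)$. By the same lemma,
$$A^*(B)=2+\frac8{B-2}\quad\text{for }B\ge2+2\sqrt2,\qquad A^*(B)=2\log_2\frac1{B-4}+O(1)\quad\text{as }B\downarrow4.$$

The priors of [15] have independent coordinates with
$$\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad\sigma_i^2\sim\pi.\tag{4}$$
We now choose $\pi$. Let $U_u$ be the uniform distribution on $[u,u+1/n]$, and put $u_j=r_j/(1-r_j)$. For $0<\varepsilon\le1$, consider the finite measure
$$\mu_\varepsilon=U_0+\varepsilon\,U_{1/s}+\sum_{j=1}^{k-1}\varepsilon^{\Psi(s)+1-j}\,U_{u_j}+\varepsilon^{\Psi(s)+1}\,\mathrm{Exp}(1/2),\tag{5}$$
where $\mathrm{Exp}(1/2)$ has density $\frac12e^{-u/2}$. Every weight except the first is at most $\varepsilon$.

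Let $G_\varepsilon=\int\mathcal N(0,u)\,\mu_\varepsilon(du)$. Its first component is a narrow spike, and its last component is a multiple of the Laplace density $\frac12e^{-|\theta|}$. We use the two priors
$$\Pi_s\propto G_{p/n}^{\otimes n},\qquad\Pi_{s,D}\propto\sum_{q\in\{1,2,4,\dots\},\ q\le n}e^{-Dq}\,G_{q/n}^{\otimes n}.\tag{6}$$
The first is of the form (4). The second places a hyperprior on $\varepsilon$ and does not depend on $p$.

The mixing density of $\Pi_s$ satisfies the conditions of [15]. For $u$ beyond a fixed constant it equals $c_ne^{-u/2}$ with $c_n\gtrsim(p/n)^{\Psi(s)+1}$, which gives their Condition 1. Its mass on $[0,1]$ is bounded away from zero, which is their Condition 2. Its mass above $(p/n)L$ is $O(p/n)$, which is their Condition B and implies their Condition 3.

**Theorem 2.1.** *Let $p=o(n)$.*

*(i) If a sequence of priors attains $(A,B)$, then $B>4$ and $A\ge A^*(B)$.*

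*(ii) If $B>4$ and $A>A^*(B)$, there are $s$ and $D$, depending only on $A$ and $B$, such that both $\Pi_s$ and $\Pi_{s,D}$ attain $(A,B)$.*

No bound on the size of the nonzero means is needed, and $p$ may stay bounded. The theorem is derived from an exact evaluation of the exponential moment
$$\mathcal M_s(\Pi)=\sup_{\theta_0\in\ell_0[p]}\mathbb E_{\theta_0}\int e^{s\|\theta-\theta_0\|^2/2}\,\Pi(d\theta\mid X).$$

**Theorem 2.2.** *Let $0<s<1/2$. If $p=o(n)$, then, with the infimum taken over all priors,*
$$\inf_\Pi\log\mathcal M_s(\Pi)=(\Psi(s)+o(1))\,pL.\tag{7}$$
*Moreover, for $0<s'<s$ there are $C,D,n_0$, depending only on $s$ and $s'$, such that for all $n\ge n_0$ and $1\le p\le n/2$, both priors in (6) satisfy*
$$\log\mathcal M_{s'}\le\Psi(s)\,pL+Cp.\tag{8}$$

The intermediate components in (5) have the following role. The Laplace slab must be heavy enough to detect signals early. On its own, it would then receive too much posterior mass when a zero mean produces a moderately large observation. The next component raises the marginal density at these observations, which lowers the posterior weight of the slab. That component needs the same protection in turn. The recursion (3) gives the variance needed at each step. It ends when this variance drops to $1/s$ or below, since such a component needs no protection.

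The same recursion governs the lower bound. We consider data with groups of observations at $k+1$ heights, and rotate the groups cyclically among their positions. The prior enters the comparison of the two posteriors only through the log marginal likelihood, which cancels on averaging. This is the telescoping behind Rockafellar's cyclic monotonicity [11]. Optimizing the heights gives (3).

### 2.1 A single radius

Bound (2) concerns all radii at once. One may instead fix $M_n=M$ in (1) and tune the prior to that radius. For $M>2$, let
$$I(M)=\max_{0<s<1/2}\Big\{\frac{sM}2-\Psi(s)\Big\}.$$

**Theorem 2.3.** *Let $p\to\infty$, $p=o(n)$ and $M>2$. With the infimum taken over all priors with independent, not necessarily identically distributed, coordinates,*
$$\inf_\Pi\sup_{\theta_0\in\ell_0[p]}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>MpL\mid X\big)=e^{-(I(M)+o(1))pL}.$$
*The exponent is attained by $\Pi_s$ for any maximizing $s$. For $2<M\le4+4\sqrt2$,*
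$$I(M)=\tfrac12\big(\sqrt{M+2}-2\big)^2.$$

In particular, this is the best exponential decay in (1), with $M_n=M$, for priors of the form (4).

## 3 Examples

The examples in [15] share one feature: away from the origin, the dependence of $\pi$ on $n$ is essentially a single factor.

**Condition S.** The integral $\int_0^1\pi(u)\,du$ is bounded away from zero. There are positive constants $c,C,K_0$ and numbers $w_n\in[(p/n)^{K_0},1]$ such that, for large $n$,
$$\pi(u)\ge c\,w_ne^{-Cu}\quad\text{for all }u\ge1,$$
and $\int_v^\infty\pi(u)\,du=O(w_n)$ for every fixed $v>0$.

**Proposition 3.1.** *Let $p=o(n)$. If priors of the form (4) satisfy Condition S and attain $(A,B)$, then*
$$B>4,\qquad A\ge2+\frac8{B-4}>A^*(B),\qquad w_n\le(p/n)^{\frac{B-2}{B-4}-o(1)}.$$

The table lists the mixing densities of [15, Section 3], up to factors bounded away from zero and infinity.

| Prior | $\pi(u)$ | $w_n$ |
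|---|---|---|
| Global-local (horseshoe: $a=1/2$) | $\tau^{2a}u^{-1-a}h(u/\tau^2)$ | $\tau^{2a}$ |
| Inverse-Gaussian | $\tau u^{-3/2}e^{-\tau^2/u-\beta u}$ | $\tau$ |
| Horseshoe+ | $\tau u^{-1/2}\log(u/\tau^2)/(u-\tau^2)$ | $\tau\log(1/\tau)$ |
| Normal-gamma | $\tau u^{\tau-1}e^{-\beta u}$ | $\tau$ |
| Spike-and-slab Lasso | $\omega ae^{-au}+(1-\omega)\tau^{-1}e^{-u/\tau}$ | $\omega$ |

Here $a,\beta>0$ are fixed, and $h$ is a fixed bounded function that is bounded away from zero near infinity. Suppose that $\tau$ and $\omega$ lie between two fixed positive powers of $p/n$. The two tail bounds in Condition S can then be read off from the formulas. The mass on $[0,1]$ tends to one because $w_n\to0$.

Thus none of these priors approaches the boundary in Theorem 2.1 at any $B$. The last conclusion of the proposition also shows that the horseshoe with $\tau=p/n$ or $\tau=(p/n)\sqrt L$ attains no pair $(A,B)$ at all, although it satisfies (1).

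## 4 Numerical results

The next table gives values of $A^*(B)$, computed from (3), together with the lower bound of Proposition 3.1.

| $B$ | 10 | 6 | 5 | 4.5 | 4.1 | 4.01 |
|---|---|---|---|---|---|---|
| $k(2/B)$ | 1 | 1 | 1 | 2 | 3 | 4 |
| Optimal constant $A^*(B)$ | 3.00 | 4.00 | 4.67 | 6.07 | 9.76 | 15.82 |
| Lower bound under Condition S | 3.33 | 6 | 10 | 18 | 82 | 802 |
| Soft thresholding | 2.50 | 3.00 | 3.33 | 3.60 | 3.90 | 3.99 |

The last row is a benchmark for point estimators. Soft thresholding at $\sqrt{2L}$ has maximal risk $(2+o(1))pL$ over $\ell_0[p]$ [9], and the norm of its error is a 1-Lipschitz function of the noise. By Gaussian concentration, this norm exceeds $\sqrt{(2+o(1))pL}+\sqrt{2t}$ with probability at most $e^{-t}$. The analogue of (2) therefore holds for $B>2$ and $A>2+4/(B-2)$.

## 5 Discussion

The conditions of [15] admit priors that are optimal for (2) among all priors, but they do not single these priors out. What distinguishes them is how the mass is divided among variances of constant order. Finite mixtures of centred normals on a grid of variances are familiar from empirical Bayes practice [13]. Formula (5) prescribes both the grid and the weights.

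Some questions remain. Theorem 2.1 does not decide the boundary case $A=A^*(B)$. The lower bound in Theorem 2.3 uses independence, and we have not determined the best exponent for a dependent prior tuned to one radius. Finally, the constants are asymptotic, and the remainder $Cp$ in (8) may be substantial when $n/p$ is moderate.

## Appendix A: Proofs

We first derive the results of Sections 2 and 3 from three lemmas. Lemma A.1 describes $\Psi$, Lemma A.2 bounds the contribution of one coordinate under (5), and Lemma A.3 is the lower bound for an arbitrary prior. The lemmas are stated and proved afterwards.

**Proof of Theorem 2.2.** Fix $0<s'<s$ and write $\Psi=\Psi(s)$. For real $x$ and $a$, put
$$\lambda_\varepsilon(x)=\int e^{x\theta-\theta^2/2}G_\varepsilon(d\theta),\qquad V_\varepsilon(x,a)=\int e^{s'(\theta-a)^2/2}e^{x\theta-\theta^2/2}G_\varepsilon(d\theta).\tag{9}$$
Both are increasing in $\varepsilon$. For $\theta_0\in\ell_0[p]$, let
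$$\lambda^{(q)}=\prod_i\lambda_{q/n}(X_i),\qquad V^{(q)}=\prod_iV_{q/n}(X_i,\theta_{0,i}).$$
Apply the second bound of Lemma A.2 on a set of $p$ coordinates containing the support of $\theta_0$, and the first bound elsewhere. For $1\le q\le n$, this gives
$$\mathbb E_{\theta_0}\frac{V^{(q)}}{\lambda^{(q/2)}}\le C_0^p\,(n/q)^{\Psi p}\,e^{C_0q}.\tag{10}$$
Under $\Pi_s$, the posterior exponential moment is $V^{(p)}/\lambda^{(p)}\le V^{(p)}/\lambda^{(p/2)}$, so (8) follows.

Under $\Pi_{s,D}$, the posterior exponential moment is
$$\frac{\sum_qe^{-Dq}V^{(q)}}{\sum_qe^{-Dq}\lambda^{(q)}}.$$
Take $D=2C_0+2$, and let $q_0$ be the power of two in $(p,2p]$.

For a term of the numerator with $q\ge q_0$, keep only the term $q/2$ of the denominator. By (10), the expected ratio is at most $C_0^pe^{\Psi pL}e^{-q}$, which is summable in $q$.

For the terms with $q<q_0$, use $V^{(q)}\le V^{(q_0)}$ and $\sum_qe^{-Dq}\le1$, and keep the term $q_0/2$ of the denominator. Their total expected contribution is at most $C_0^pe^{\Psi pL}e^{(2C_0+D)p}$. This proves (8) for $\Pi_{s,D}$.

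The lower bound in (7) follows from Lemma A.3. For the upper bound, (8) gives $\log\mathcal M_s(\Pi_{\bar s})\le(\Psi(\bar s)+o(1))pL$ for each $\bar s\in(s,1/2)$. Let $\bar s\downarrow s$ and use the continuity of $\Psi$. ∎

**Proof of Theorem 2.1.** (i) Draw $X$ under $\theta_0$ and then $\theta$ from the posterior. By (2), $\|\theta-\theta_0\|^2$ is stochastically dominated by $ApL+BE$, where $E$ is standard exponential. Hence
$$\mathcal M_s(\Pi)\le\frac{e^{sApL/2}}{1-sB/2}\qquad\text{for }0<s<2/B.\tag{11}$$
By (7), $sA/2\ge\Psi(s)$ for all $0<s<\min(2/B,1/2)$. Since $\Psi(s)\to\infty$ as $s\uparrow1/2$, we must have $B>4$. Letting $s\uparrow2/B$ gives $A\ge A^*(B)$.

(ii) Put $s'=2/B$. By continuity there is $s\in(s',1/2)$ with $\Psi(s)<A/B$. By Markov's inequality and (8), the left side of (2) is at most
$$\exp\{(\Psi(s)-A/B)pL+Cp-t\}.$$
Once $L$ is large, this is at most $e^{-t}$ for all $t\ge0$. ∎

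**Proof of Theorem 2.3.** By Lemma A.1, the function $sM/2-\Psi(s)$ is continuous, tends to $0$ as $s\downarrow0$, is positive for small $s$, and tends to $-\infty$ as $s\uparrow1/2$. It therefore has a maximizer $s$. The upper bound for $\Pi_s$ follows from Markov's inequality and (8), on letting first $n\to\infty$ and then $s'\uparrow s$.

For the lower bound, fix $\delta>0$ and set $\Psi(0)=0$. By (7), $\Psi$ is nondecreasing. Choose $0=s_0<s_1<\dots<s_d<1/2$ with gaps at most $\delta$ and $\Psi(s_d)>M/4+\delta$.

As in the classical minimax lower bound [9], split the coordinates into $p$ blocks, of sizes $n_i\in\{\lfloor n/p\rfloor,\lceil n/p\rceil\}$, and allow one nonzero mean per block. Then $\log n_i=L+o(1)$. Let $R_i$ be the squared error of a posterior draw on block $i$. Under a product prior the $R_i$ are independent, and the law of $R_i$ depends on $\theta_0$ only through block $i$.

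Apply Lemma A.3 in dimension $n_i$ with sparsity one. There is a constant $H$ such that, for large $n$ and uniformly in the prior, every block $i$ and every $l\ge1$ admit a block vector with at most one nonzero entry for which
$$\mathbb Ee^{s_l\min(R_i,HL)/2}\ge e^{(\Psi(s_l)-\delta/2)L}.$$
The left side is at most $\sum_{z=0}^{\lfloor HL\rfloor}e^{s_l(z+1)/2}\,\mathbb P(R_i\ge z)$. So, for large $n$, some $z_{il}\in[0,HL]$ satisfies
$$\mathbb P(R_i\ge z_{il})\ge\exp\{(\Psi(s_l)-\delta)L-s_lz_{il}/2\}.\tag{12}$$
This also holds for $l=0$, with the zero vector and $z_{i0}=0$. Since probabilities are at most one, (12) forces $z_{id}>ML$. Consequently there is $l<d$ with
$$\sum_iz_{il}\le MpL<\sum_iz_{i,l+1}.$$

Switch the blocks one at a time from choice $l$ to choice $l+1$, stopping when the sum of the chosen $z$'s first exceeds $MpL$. The sum is then at most $(Mp+H)L$. For the resulting $\theta_0\in\ell_0[p]$, independence and (12) give
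$$\log\mathbb P\Big(\sum_iR_i>MpL\Big)\ge(\Psi(s_l)-\delta)pL-\frac{(s_l+\delta)(Mp+H)L}2.$$
As $p\to\infty$, the right side is at least $-(I(M)+\delta+\delta M/2+o(1))pL$. Let $\delta\downarrow0$.

Finally, $sM/2-s(1+s)/(1-s)$ has maximum $\frac12(\sqrt{M+2}-2)^2$ on $(0,1)$, attained at $s=1-2/\sqrt{M+2}$. This point is at most $\sqrt2-1$ when $M\le4+4\sqrt2$. The formula for $I(M)$ now follows from Lemma A.1(ii). ∎

**Proof of Proposition 3.1.** Theorem 2.1 gives $B>4$, and Lemma A.1(ii) gives $A^*(B)<2+8/(B-4)$. Put $\varepsilon=p/n$ and $b=\sqrt{2L}$. Consider any subsequence along which $L^{-1}\log(1/w_n)$ converges, say to $K$.

Integrating over the variances in $[b,2b]$ shows that the prior density of $\theta_i$ is at least $\varepsilon^{K+o(1)}$, uniformly on any interval of the form $[-C'b,C'b]$. For each fixed $v>0$, the marginal density $f$ of $X_i$ satisfies $f(x)\le e^{-x^2/(2+2v)}+O(w_n)$. As $v$ is arbitrary,
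$$f(x)\le\varepsilon^{K-o(1)}\qquad\text{on }W=[\sqrt Kb,\sqrt Kb+1].$$

Fix $0<s<2/B$ and put $\eta=\sqrt K/(1-s)$. With $r_1=s/(1-s)$, we have $s\eta^2-(\eta-\sqrt K)^2=r_1K$.

For a zero mean, restricting to $X_i\in W$ and $\theta_i\in[\eta b+1,\eta b+2]$ gives
$$\mathbb E_0\int(e^{s\theta_i^2/2}-1)\,\Pi(d\theta_i\mid X_i)\ge e^{(s\eta^2-K-(\eta-\sqrt K)^2-o(1))L}=\varepsilon^{(1-r_1)K+o(1)}.$$
Thus $\log\mathcal M_s\ge n\log(1+\varepsilon^{(1-r_1)K+o(1)})$. This is compatible with (11) only if $K\ge1/(1-r_1)=(1-s)/(1-2s)$.

The prior mass of $[-1,1]$ is bounded away from zero. For $x\in W$, its posterior mass is therefore at least a constant times $\phi(x+1)/f(x)\ge e^{-o(L)}$. A coordinate with mean $\eta b$ thus contributes a factor of at least
$$e^{(s\eta^2-(\eta-\sqrt K)^2-o(1))L}=e^{(r_1K-o(1))L}$$
to the exponential moment. Every other coordinate contributes a factor of at least one. Taking $p$ means equal to $\eta b$ and using (11), we find
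$$sA/2\ge r_1K\ge s/(1-2s).$$
Letting $s\uparrow2/B$ gives $A\ge2B/(B-4)$ and $K\ge(B-2)/(B-4)$, as required. ∎

**Lemma A.1.** *Let $0<s<1/2$.*

*(i) The index $k$ is finite, $1=r_0>\dots>r_k>0$, and $k-1<\Psi(s)\le k$. The function $\Psi$ is continuous.*

*(ii) We have $s(1+s)/(1-s)\le\Psi(s)<s/(1-2s)$, with equality on the left if and only if $s\le\sqrt2-1$.*

*(iii) As $s\uparrow1/2$, $\Psi(s)=\log_4\frac1{1-2s}+O(1)$.*

*Proof.* Let $g(r)=r/(1-sr)-1$. The difference $r-g(r)=1-sr^2/(1-sr)$ is strictly decreasing on $[0,1]$. It equals $1/(1+s)$ at $r=1/(1+s)$, and $1-r_1=(1-2s)/(1-s)>0$ at $r=1$. Hence
$$1-r_1\le r_j-r_{j+1}<\frac1{1+s}\qquad(j<k),\tag{13}$$
which gives the first assertions of (i).

The index $k$ is locally constant in $s$, except where $r_k=1/(1+s)$. At such a point $g(r_k)=0$, so the nearby indices are $k$ or $k+1$. The two corresponding expressions for $\Psi$ both equal $k$ at the point. Thus $\Psi$ is continuous.

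For (ii), write
$$\Psi(s)-(1+s)r_1=\sum_{j=1}^{k-1}\big[1-(1+s)(r_j-r_{j+1})\big].$$
Each term is positive by (13), and the sum is empty exactly when $s\le\sqrt2-1$. Also $k-1\le(r_1-r_k)/(1-r_1)$ and $1+s<1/(1-r_1)$. Therefore $\Psi(s)<r_1/(1-r_1)=s/(1-2s)$.

For (iii), let $r_-<0$ and $r_+>1$ be the fixed points of $g$, which are the roots of $sr(r+1)=1$. Since $g(r)-g(r')=(r-r')/((1-sr)(1-sr'))$, the numbers $z_j=(r_+-r_j)/(r_j-r_-)$ satisfy
$$\frac{z_{j+1}}{z_j}=\frac{1-sr_-}{1-sr_+}=4+O(1-2s).$$
As $s\uparrow1/2$, we have $z_0\asymp1-2s$ and $z_k\asymp1$. Hence $k=\log_4\frac1{1-2s}+O(1)$. ∎

The next lemma treats zero and nonzero means separately, following [14, 15].

**Lemma A.2.** *Let $0<s'<s<1/2$, and define $\lambda_\varepsilon$ and $V_\varepsilon$ by (9). There are $C_0\ge1$ and $n_0$, depending only on $s$ and $s'$, such that for $n\ge n_0$ and $1/n\le\varepsilon\le1$,*
$$\mathbb E_0\frac{V_\varepsilon(X,0)}{\lambda_{\varepsilon/2}(X)}\le1+C_0\varepsilon,\qquad\sup_{a\in\mathbb R}\mathbb E_a\frac{V_\varepsilon(X,a)}{\lambda_{\varepsilon/2}(X)}\le C_0\,\varepsilon^{-\Psi(s)},$$
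*where $X\sim\mathcal N(a,1)$ under $\mathbb E_a$.*

*Proof.* Write $\lambda=\lambda_{\varepsilon/2}$ and $\Psi=\Psi(s)$. Implied constants depend only on $s$ and $s'$. The integral of $e^{x\theta-\theta^2/2}$ against $\mathcal N(0,u)$ is $(1+u)^{-1/2}e^{x^2u/(2+2u)}$. Hence $\lambda\ge2^{-1/2}$, and
$$\lambda(x)\gtrsim\varepsilon^{\Psi+1-j}e^{r_jx^2/2},\qquad j=1,\dots,k.\tag{14}$$
For $j<k$, this bound comes from the component $U_{u_j}$. For $j=k$, it is the weighted geometric mean of $\lambda\gtrsim1$ and $\lambda(x)\gtrsim\varepsilon e^{x^2/(2+2s)}$, with weight $(1+s)r_k=\Psi+1-k\in(0,1]$ on the latter. The Laplace component gives
$$\lambda(x)\gtrsim\varepsilon^{\Psi+1}e^{x^2/2-|x|}.\tag{15}$$

*Zero mean.* We split $V_\varepsilon$ according to the components of (5), and use $\mathbb E_0e^{X\theta-\theta^2/2}=1$.

For $U_0$, write $e^{s'\theta^2/2}=1+(e^{s'\theta^2/2}-1)$. The first term gives a ratio of at most one, because the same component occurs in $\lambda$. The second contributes at most $\sqrt2((1-s'/n)^{-1/2}-1)\lesssim1/n\le\varepsilon$.

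The component $U_{1/s}$ contributes at most $\sqrt2\,\varepsilon(1-s'/s-s'/n)^{-1/2}\lesssim\varepsilon$ for large $n$.

Number the other components by $j=0,\dots,k-1$, with $j=0$ for the Laplace component. Let $g_j$ be the probability density that component $j$ induces on $\theta$, and put $s''=(s+s')/2$. Since $1+1/u_j=1/r_j$ for $j\ge1$, and $g_0\le1/2$, we have for large $n$
$$g_j(\theta)\,e^{(s'-1)\theta^2/2}\lesssim e^{-(1/r_j-s'')\theta^2/2}.$$
Integrate over $\theta$ and apply (14) with index $j+1$. The contribution of component $j$ is then at most a constant times
$$\varepsilon\int\exp\Big\{-\frac{x^2}2\Big(1+r_{j+1}-\frac{r_j}{1-s''r_j}\Big)\Big\}\,dx.$$
By (3), $1+r_{j+1}=r_j/(1-sr_j)>r_j/(1-s''r_j)$, so the integral is finite. This proves the first bound.

*Arbitrary mean.* Put $\eta=s'/s<1$. Since $1/s=1+1/r_1$, the Cauchy–Schwarz inequality gives
$$s'(\theta-a)^2\le\eta(x-a)^2+\eta r_1(\theta-x)^2.$$
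As $\mathbb E_ae^{\eta(X-a)^2/2}=(1-\eta)^{-1/2}$, it suffices to prove, with $c=1-\eta r_1$, that
$$e^{x^2/2}\int e^{-c(\theta-x)^2/2}G_\varepsilon(d\theta)\lesssim\varepsilon^{-\Psi}\lambda(x)\qquad\text{for all }x.$$

The component $U_0$ contributes at most $\exp\{x^2/2-cx^2/(2+2c/n)\}$ to the left side. Since $c>1-r_1$, this is at most $e^{r_1x^2/2}$ for large $n$, and (14) with $j=1$ applies.

The rest of $G_\varepsilon$ has density $\lesssim\varepsilon e^{-|\theta|}$. It contributes $\lesssim\varepsilon e^{x^2/2-|x|}$, and (15) applies. ∎

We turn to the lower bound. The truncation in the next lemma is needed only for Theorem 2.3.

**Lemma A.3.** *Let $0<s<1/2$ and $\psi<\Psi(s)$. There are $H$ and $L_0$, depending only on $s$ and $\psi$, with the following property. If $L\ge L_0$, then for every prior $\Pi$ there is $\theta_0\in\ell_0[p]$ such that*
$$\mathbb E_{\theta_0}\int\exp\Big\{\frac s2\min\big(\|\theta-\theta_0\|^2,HpL\big)\Big\}\,\Pi(d\theta\mid X)\ge e^{\psi pL}.$$

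We first describe the data used in the proof. Fix $\xi_1\in(1,\sqrt{1+s})$ with $k-1+r_k\xi_1^2>\psi$, and put
$$\xi_0=\frac1{\sqrt{1+s}},\qquad\xi_{j+1}=\frac{\xi_j}{1-sr_{k-j}}\quad(1\le j<k),\qquad\alpha=\frac{\xi_k}{1-s}.$$
Then $\xi_0<1<\xi_1<\dots<\xi_k<\alpha$. Since $(\sqrt{1+s}-\xi_0)^2/s=1-\xi_0^2$, we can fix $\gamma$ with
$$(\xi_1-\xi_0)^2/s<\gamma<1-\xi_0^2.\tag{16}$$
Define
$$c_1=s\alpha^2-\sum_{j=1}^{k-1}\frac{(\xi_{j+1}-\xi_j)^2}s,\qquad c_2=(\alpha-\xi_k)^2+\sum_{j=1}^{k-1}(\xi_j^2-1).$$
Direct substitution gives $s\alpha^2-(\alpha-\xi_k)^2=r_1\xi_k^2$ and, by (3),
$$r_{k-j}\xi_{j+1}^2-\frac{(\xi_{j+1}-\xi_j)^2}s-\xi_j^2=r_{k-j+1}\xi_j^2\qquad(1\le j<k).$$
Summing these identities, we obtain
$$c_1-c_2=k-1+r_k\xi_1^2>\psi.\tag{17}$$
In particular, $c_1>c_2>0$.

From now on, $C$ denotes constants depending only on $s,\xi_1,\gamma$, and $L$ is assumed to exceed such a constant. Let $b=\sqrt{2L}$. The intervals $W_j=[\xi_jb,\xi_jb+1]$, $j=0,\dots,k$, are disjoint. Put $T_j(x)=\{i:x_i\in W_j\}$ and
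$$\mathcal X=\big\{x\in\mathbb R^n:\ |T_0(x)|\ge pe^{\gamma L},\ \ |T_1(x)|=\dots=|T_k(x)|=p\big\}.$$
This set is invariant under permutations of the coordinates. For $x\in\mathcal X$, we regard the highest group as the signal, and define
$$\vartheta(x)=\alpha b\,\mathbf 1_{T_k(x)}\in\ell_0[p],\qquad F_\Pi(x)=\int e^{s\|\theta-\vartheta(x)\|^2/2}\,\Pi(d\theta\mid x).$$

**Lemma A.4.** *Let $x\in\mathcal X$, and let $Y$ be uniformly distributed on the rearrangements of $x$. For every prior $\Pi$,*
$$\mathbb E\log F_\Pi(Y)\ge c_1pL-Cp\sqrt L.$$

*Proof.* Put $N=|T_0(x)|$ and $m=pL$, so that $N\ge m$. Let $\Omega$ be the finite set of pairs $(y,S)$ in which $y$ is a rearrangement of $x$ and $S\subset T_0(y)$ has $p$ elements. All expectations below are finite, because $\Omega$ is finite and every posterior has Gaussian tails.

*The rotation.* Given $(y,S)\in\Omega$, set $S_0=S$ and $S_j=T_j(y)$ for $1\le j\le k$. Define $y'$ by writing the values of $y$ on $S_{j+1}$ into the positions $S_j$ for $0\le j<k$, and the values on $S_0$ into the positions $S_k$. Each group is moved in increasing order of its indices, and the other coordinates are unchanged. Put $S'=S_k$.

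Then $(y',S')\in\Omega$, and $T_{j+1}(y')=S_j$ for $j<k$. So $(y',S')$ determines $S_0,\dots,S_k$, and hence $(y,S)$. The rotation is therefore a bijection of $\Omega$.

Let $(Y,S)$ be uniform on $\Omega$. Its image $(Y',S')$ is also uniform. Given these variables, draw $\theta$ from $\Pi(\cdot\mid Y')$. Conditionally on $(Y',\theta)$, the set $S'$ is uniform among the $p$-element subsets of $T_0(Y')$.

*Elimination of the prior.* Let $J(\theta)=\{i:\theta_i^2>\|\theta\|^2/m\}$, so that $|J(\theta)|\le m$. Define
$$w(S,\theta)=2^{-p}(1+N/m)^{|S\cap J(\theta)|}.$$
Maclaurin's inequality [7, Theorem 52] states that the average of the products of $p$ out of $N$ nonnegative numbers is at most the $p$th power of their mean. Apply it to the numbers $1+(N/m)\mathbf 1\{i\in J(\theta)\}$, $i\in T_0(y)$, whose mean is at most two. For every fixed $y$ and $\theta$, it shows that the average of $w(S,\theta)$ over $S$ is at most one.

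With $\Lambda(y)=\log\int e^{\langle y,\theta\rangle-\|\theta\|^2/2}\,\Pi(d\theta)$, Bayes' formula gives
$$\Pi(d\theta\mid y)=e^{\langle y-y',\theta\rangle+\Lambda(y')-\Lambda(y)}\,\Pi(d\theta\mid y').$$
Insert the average of $w$ into the integral defining $F_\Pi$, and change measure for each $S$. This yields
$$F_\Pi(Y)\ge\mathbb E\Big[w(S,\theta)\,e^{s\|\theta-\vartheta(Y)\|^2/2-\langle Y'-Y,\theta\rangle+\Lambda(Y')-\Lambda(Y)}\ \Big|\ Y\Big].$$
Take logarithms, apply Jensen's inequality and average over $Y$. Since $Y$ and $Y'$ have the same law, the terms involving $\Lambda$ cancel. With $\Delta=Y'-Y+s\vartheta(Y)$, we are left with
$$\mathbb E\log F_\Pi(Y)\ge s\alpha^2pL+\mathbb E\Big[\log w(S,\theta)+\frac s2\|\theta\|^2-\langle\Delta,\theta\rangle\Big].\tag{18}$$

*Completing the squares.* The vector $\Delta$ vanishes outside $S_0\cup\dots\cup S_k$, and $|\Delta_i|\le Cb$ for all $i$. For $i\in S_j$ with $j<k$, we have $|\Delta_i|\le(\xi_{j+1}-\xi_j)b+1$. With $\tilde s=s-1/b$, it follows that
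$$\frac{\tilde s}2\theta_i^2-\Delta_i\theta_i\ge-\frac{\Delta_i^2}{2\tilde s}\ge-\frac{(\xi_{j+1}-\xi_j)^2}s\,L-C\sqrt L.\tag{19}$$
We use (19) on $S_1,\dots,S_{k-1}$ and on $S_0\cap J(\theta)$. Each index in the last set also adds $\log(1+N/m)\ge\gamma L-\log L$ to $\log w$. By (16), its net contribution is nonnegative.

It remains to treat $S_0\setminus J(\theta)$ and $S_k=S'$. By the definition of $J(\theta)$, and by the conditional uniformity of $S'$,
$$\sum_{i\in S_0\setminus J(\theta)}|\theta_i|\le\frac{p\|\theta\|}{\sqrt m},\qquad\mathbb E\Big[\sum_{i\in S'}|\theta_i|\ \Big|\ Y',\theta\Big]\le\frac{p\|\theta\|}{\sqrt N}\le\frac{p\|\theta\|}{\sqrt m}.$$
Since $bp/\sqrt m=\sqrt{2p}$, these indices contribute at least $-C\sqrt p\,\mathbb E\|\theta\|$ to (18). We have not yet used the term $\frac12(s-\tilde s)\|\theta\|^2=\|\theta\|^2/(2b)$, and
$$\|\theta\|^2/(2b)-C\sqrt p\,\|\theta\|\ge-C^2pb/2.$$
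Adding these bounds and the term $-p\log2$ from $\log w$ proves the lemma. ∎

**Lemma A.5.** *If $|S|=p$ and $\theta_0=\alpha b\,\mathbf 1_S$, then*
$$\mathbb P_{\theta_0}\big(X\in\mathcal X,\ T_k(X)=S\big)\ge e^{-c_2pL-Cp\sqrt L}.$$

*Proof.* Each coordinate in $S$ falls in $W_k$ with probability at least $e^{-(\alpha-\xi_k)^2L-C\sqrt L}$. A coordinate outside $S$ falls in $W_j$ with a probability $q_j$ satisfying
$$e^{-\xi_j^2L-C\sqrt L}\le q_j\le e^{-\xi_j^2L}.$$
Put $q=q_1+\dots+q_k$. Since $\xi_1>1$ and $L$ is large, $nq\le p/2$ and $kp\le n/2$.

The probability that the coordinates outside $S$ have exactly $p$ values in each of $W_1,\dots,W_{k-1}$, and none in $W_k$, is
$$\frac{(n-p)!}{(p!)^{k-1}(n-kp)!}\,(1-q)^{n-kp}\prod_{j=1}^{k-1}q_j^p\ \ge\ e^{-p}\prod_{j=1}^{k-1}\Big(\frac{nq_j}{2p}\Big)^p.$$
Given these events, $|T_0(X)|$ is binomial with mean at least $nq_0/2$. By (16), this is at least $2pe^{\gamma L}\ge8$. Chebyshev's inequality then shows that $|T_0(X)|\ge pe^{\gamma L}$ with conditional probability at least $1/2$. Multiplying the bounds proves the claim. ∎

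**Proof of Lemma A.3.** By (17), we can choose $R\ge2\alpha$ so large that $\kappa=(R-\alpha)^2/(R+\alpha)^2$ satisfies $\kappa c_1-c_2>\psi$. Put $H=2(R+\alpha)^2$ and $\Theta=\{\theta:\|\theta\|\le Rb\sqrt p\}$. For $x\in\mathcal X$, the loss $\|\theta-\vartheta(x)\|^2$ is at most $HpL$ on $\Theta$ and at least $\kappa HpL$ outside $\Theta$.

Let $\bar F(x)$ be defined as $F_\Pi(x)$, with the loss truncated at $HpL$. We claim that, for $x$ and $Y$ as in Lemma A.4,
$$\mathbb E\log\bar F(Y)\ge\kappa c_1pL-Cp\sqrt L.\tag{20}$$
If $\Pi(\Theta)=0$, this holds because $\log\bar F\ge s(R-\alpha)^2pL\ge c_1pL$.

Otherwise, let $\Pi'$ be the prior $\Pi$ conditioned on $\Theta$. Then $\bar F(x)$ is at least a convex combination of $F_{\Pi'}(x)$ and $e^{s\kappa HpL/2}$. Since $1\le F_{\Pi'}(x)\le e^{sHpL/2}$, both numbers are at least $F_{\Pi'}(x)^\kappa$. Lemma A.4, applied to $\Pi'$, gives (20).

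Finally, consider the measure
$$\nu(dx)=\binom np^{-1}\mathbf 1_{\mathcal X}(x)\prod_{i=1}^n\phi\big(x_i-\vartheta_i(x)\big)\,dx.$$
It is invariant under permutations, and its total mass is the probability in Lemma A.5. Average the expectation in Lemma A.3 over the vectors $\theta_0=\alpha b\,\mathbf 1_S$ with $|S|=p$, retaining for each $S$ only the event $\{X\in\mathcal X,\ T_k(X)=S\}$. This average is at least $\int\bar F\,d\nu$. By permutation invariance, Jensen's inequality, (20) and Lemma A.5,
$$\int\bar F\,d\nu\ge\nu(\mathcal X)\,e^{\kappa c_1pL-Cp\sqrt L}\ge e^{(\kappa c_1-c_2)pL-2Cp\sqrt L}\ge e^{\psi pL}$$
for large $L$. At least one of the vectors $\theta_0$ therefore satisfies the asserted bound. ∎
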